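\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,a4wide}
\usepackage[font=footnotesize]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
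\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\title{The Optimal Large Deviation Rate of Non-Convex Stochastic Optimization: Fisher Information and Adaptation through Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that the point returned by a stochastic first-order method, after $t$ noisy gradients of a smooth non-convex cost, has squared gradient norm larger than $\theta$. For symmetric noise with a regular density and possibly no finite mean, we show that the smallest worst-case failure probability over all methods is
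\[
\exp\Big(-(1+o(1))\,\frac{J\,\theta\, t}{2\ln^2(1/\theta)}\Big),
\]
as $t\to\infty$ and then $\theta\to0$. Here $J$ is the smallest eigenvalue of the Fisher information matrix of the noise. The formula holds in every dimension, and both the squared logarithm and the constant are exact. The lower bound applies to methods that know the noise law and all problem parameters. It is matched, up to a factor arbitrarily close to one in the exponent, by an online method built on nonlinear SGD, which knows neither the noise law, the smoothness constant, the initial gap, the threshold nor the horizon. The same method satisfies a large deviation upper bound with decay rate $t$ under every symmetric noise law. In contrast, a method that converges under all bounded zero-mean noises cannot have decay rate $t$ under heavy-tailed noise.
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
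\min_{\bx\in\R^d} f(\bx),
\end{equation}
where the cost $f$ is smooth and bounded from below, and a query at $\bx$ returns $\nabla f(\bx)+\bz$ for a random vector $\bz$. Without convexity, the usual goal is a point with small gradient. When only one run is affordable, the quantity of interest is the probability that this run fails to produce such a point.

In many learning problems the noise is heavy-tailed \cite{zhang} and close to symmetric \cite{bernstein,chen}. Armacki, Yu, Bajovi\'c, Jakoveti\'c and Kar \cite{source} showed that symmetry can replace moment conditions in the study of failure probabilities. For stochastic gradient descent (SGD) with a bounded nonlinearity, they proved a large deviation upper bound for $\min_{k\le t}\|\nabla f(\bx^{(k)})\|^2$ with decay rate $\sqrt t/\ln t$. They also examined how the rate function depends on the noise and on the nonlinearity.

Their result raises three questions. What is the fastest decay that any method can achieve? Which property of the noise determines the best rate function? Is symmetry enough to attain that rate function when the noise law is unknown?

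To compare arbitrary methods, one has to look at the point that a method returns. The best iterate cannot be identified from noisy gradients, and a randomly stopped method returns its initial point with polynomially small probability. Moreover, a grid search has a good best iterate with probability one, while learning nothing about the cost (Remark~\ref{rem:metric}). We answer the three questions for the returned point, in the regime of small thresholds. Table~\ref{tab:ldp} places the answer among earlier results.

\begin{table}[ht]
\caption{Long-term tail bounds for smooth non-convex costs. The decay rate is the sequence $n_t$ in \eqref{eq:ldp}. The results of \cite{tight} also assume bounded gradients.}
\label{tab:ldp}
\centering\scriptsize
\begin{tabular}{lllll}
\toprule
Work & Noise & Point & Decay rate & Lower bound\\
\midrule
\cite{source} & symmetric density, positive near $0$ & best iterate & $\sqrt t/\ln t$ & none\\
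\cite{tight} & bounded, zero-mean & best iterate & $t/\ln t$ & rate $t$, for SGD\\
\cite{tight} & moment of order $q\in(1,2)$ & best iterate & $t^{4(q-1)/(3q-2)}/\ln t$ & rate $t$, for clipped SGD\\
\midrule
This paper & any symmetric law & returned point & $t$ & \begin{tabular}[c]{@{}l@{}}all methods, sharp constant\\ as $\theta\to0$ (regular densities)\end{tabular}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Literature review} Three lines of work are relevant: tail bounds for gradient methods, selection of a good candidate, and adaptive estimation.

\paragraph{Tail bounds for gradient methods} Nonlinear SGD under symmetric noise goes back to \cite{polyak} and was analyzed more recently in \cite{bernstein,chen,jakovetic,source,sharp}. The work \cite{tight} asks for the sharpest long-term tail decay of SGD-type methods on non-convex costs. For the best iterate of SGD with bounded noise, it determines the decay rate up to a logarithm. For strongly convex costs and light tails, decay rate $t$ is obtained in \cite{bajovic}. For Lipschitz convex costs and sub-Gaussian noise, van Parys \cite{vanparys} finds the optimal failure exponent for the optimality gap, which contains no logarithm. The lower bounds of \cite{arjevani} concern a constant failure probability and a growing dimension.

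\paragraph{Selection of a good candidate} Ghadimi and Lan \cite{ghadimi} introduced a validation phase that selects one point among several; see also \cite{madden,boosting}. These works give upper bounds. The closest results to ours in technique concern bandits with infinitely many arms. Grossman and Moshkovitz \cite{grossman} proposed rejection thresholds that move as an arm is sampled. Gong and Sellke \cite{gong} proved that, for independent Bernoulli arms and $t$ samples, the optimal failure probability is $\exp(-(c+o(1))t/\ln^2t)$, with $c$ given by a Fisher information distance. We take from these works the moving threshold, and the principle that a slow drift of empirical means is the cheapest way to fail. Our setting differs in that the candidates have to be found, their gradients come from one smooth function, and the noise law is unknown. The outcome also differs: the logarithm involves the threshold, and the decay rate is exactly $t$.

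\paragraph{Adaptive estimation} On the scale of the central limit theorem, the centre of an unknown symmetric density can be estimated as well as if the density were known \cite{stone}. An analogue for stochastic approximation is given in \cite{fabian}. Our method uses sine features, as in estimation based on the empirical characteristic function \cite{feuerverger}, and weights them by an inverse covariance, as in \cite{hansen}. It combines accuracy levels in the manner of Lepski \cite{lepski}.

\paragraph{Contributions} Write $X_t$ for the squared gradient norm at the point returned after $t$ queries.
\begin{enumerate}
\item We give an online method for which $X_t$ satisfies a large deviation upper bound with decay rate $t$, for every symmetric noise law and every smooth cost bounded from below (Theorem~\ref{thm:upper}). No density, moment or gradient bound is needed. For regular densities, its rate function near zero is $J\theta/(2\ln^2\theta)$ up to a factor arbitrarily close to one. One run achieves this for all small $\theta$ simultaneously.
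\item We prove that no method has a better worst-case exponent, even if it knows the noise law, the problem parameters, the threshold and the horizon (Theorem~\ref{thm:lower}). The bound holds for every $t$ and already in dimension one. Together, the two theorems give the exact asymptotics of the optimal exponent (Corollary~\ref{cor:exact}).
\item These results measure what symmetry is worth. A method that knows only that the noise is symmetric does asymptotically as well as one that knows its law. A method that has to converge under all bounded zero-mean noises has exponent zero under heavy tails (Proposition~\ref{prop:nosym}).
\end{enumerate}

\paragraph{Technical challenges} For the lower bound, the oracle must mislead an adaptive method online, with answers that are almost consistent with one smooth cost chosen at the end. The domain cannot simply be split into independent arms, since the method may query the boundaries between them. We generate the answers from a penalized log-Lipschitz density estimate of the method's own queries. Supermodularity of this estimation problem gives an inequality with the exact constant (Lemma~\ref{lm:online}). For the upper bound, the difficulty is the time lost on candidates that are rejected late. We show that a late rejection forces a large deviation of a linear statistic whose mean is zero, whatever the gradient at the candidate (Lemma~\ref{lm:late}). Only a covariance then has to be learned, and symmetry lets us do this without estimating a density.

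\paragraph{Paper organization} Section~\ref{sec:prelim} defines the failure probabilities, and Section~\ref{sec:method} describes the method. Section~\ref{sec:main} states the results and Section~\ref{sec:conclusion} lists open questions. All proofs are in the Appendix.

\paragraph{Notation} Vectors are bold and $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\preceq$ is the positive semidefinite order. The identity matrix is $\mathrm{Id}$, and $x_+=\max\{x,0\}$. We use the convention $\mathbf 0/\|\mathbf 0\|=\mathbf 0$.

\section{Preliminaries}\label{sec:prelim}

At each time $k\in\N$, a \emph{method} chooses a query point $\bx^{(k)}$ and observes
\begin{equation}\label{eq:oracle}
\by^{(k)}=\nabla f(\bx^{(k)})+\bz^{(k)}.
\end{equation}
After $t$ queries it returns a point $\hx^{(t)}$, which need not be a query point. The queries and the output are measurable functions of the past observations and of internal randomness. A method is \emph{online} if its queries do not depend on the horizon $t$. Our quantity of interest is
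\[
X_t\coloneqq\|\nabla f(\hx^{(t)})\|^2.
\]
The sequence $\{X_t\}$ satisfies a \emph{large deviation principle (LDP) upper bound}, with decay rate $n_t$ and lower semi-continuous rate function $I$, if
\begin{equation}\label{eq:ldp}
\limsup_{t\to\infty}\frac1{n_t}\ln\Prob(X_t\in A)\le-\inf_{x\in A}I(x)\qquad\text{for every closed }A\subseteq\R.
\end{equation}

Fix a deterministic initial point $\bx^{(0)}$. Let $\calF(L,\Delta)$ be the class of costs on $\R^d$ with $L$-Lipschitz gradient and $f(\bx^{(0)})-\inf f\le\Delta$. For a given noise law, the \emph{minimax failure probability} is
\[
p_t^\star(\theta)\coloneqq\inf_{\text{methods}}\ \sup_{f\in\calF(L,\Delta)}\Prob_f(X_t>\theta).
\]
The methods in this infimum may depend on the noise law and on $L,\Delta,\theta,t$.

\begin{remark}\label{rem:metric}
The corresponding quantity for the best iterate is zero for large $t$. Indeed, the gradient flow from $\bx^{(0)}$ reaches gradient norm at most $\sqrt\theta/2$ within distance $2\Delta/\sqrt\theta$. Hence a finite $\sqrt\theta/(2L)$-net of the ball of that radius contains a point with $\|\nabla f\|^2\le\theta$, for every $f\in\calF(L,\Delta)$.
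\end{remark}

\section{Nonlinear SGD with Symmetry Tests}\label{sec:method}

The method produces candidates by nonlinear SGD and then tests them. The tests use the fact that, under symmetric noise, a point is stationary exactly when its stochastic gradient is symmetric about the origin. As in \cite{source}, the nonlinearity $\bPsi:\R^d\to\R^d$ is a black box. Let $\bPhi(\bg)\coloneqq\E\,\bPsi(\bg+\bz)$.

\begin{assump}\label{as:nonlin}
There are constants $0<\alpha\le C$ such that $\|\bPsi\|\le C$ and, for all $\bg\in\R^d$,
\[
\langle\bPhi(\bg),\bg\rangle\ge\alpha\min\{\|\bg\|,\|\bg\|^2\},\qquad \|\bPhi(\bg)\|\le C\|\bg\|.
\]
\end{assump}

The map $\bPsi_0(\by)=\by/\sqrt{1+\|\by\|^2}$ satisfies Assumption~\ref{as:nonlin} for \emph{every} symmetric noise law (Lemma~\ref{lm:features}), so it is always a valid choice. For sign, quantization, clipping and normalization, the first inequality is \cite[Lemma~1]{source} when the density is symmetric and positive near zero. The second holds if $\bPsi$ is Lipschitz or the density has an integrable weak gradient.

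\paragraph{Features} Let $\bom_1,\bom_2,\dots$ enumerate the rational points of $\R^d$, and put $c_m=2^{-m}/(1+\|\bom_m\|)$. Define
\[
\bphi_j(\by)\coloneqq\tfrac12\big(\bPsi_0(\by),\ c_1\sin\langle\bom_1,\by\rangle,\dots,c_j\sin\langle\bom_j,\by\rangle\big)\in\R^{d+j}.
\]
Each $\bphi_j$ is odd, smooth and $1$-Lipschitz, and $\|\bphi_j\|\le1$.

\paragraph{Levels and epochs} The only tuning parameter is a slack $\kappa\in(0,1/25]$. For $j\in\mathbb Z$ let $\rho_j=e^{-\kappa j}$. Level $j\in\N$ aims at accuracy $\rho_j$ and uses the constants
\[
M_j=\big\lceil 3j^{1/4}\rho_j^{-2}\big\rceil,\qquad \zeta_j=j^{-1/8},\qquad \gamma_j=\frac{(1-2\kappa)\rho_j}{\ln M_j}.
\]
Time is divided into epochs. Epoch $k$ has length $T_k=1+\lfloor\kappa t_{k-1}\rfloor$ and ends at time $t_k=t_{k-1}+T_k$, where $t_0=0$. In an epoch of length $T$, put
\[
b_j=\Big\lfloor\frac{\kappa^3T}{15\,j^{3/2}M_j}\Big\rfloor,\qquad n_j=M_jb_j,\qquad\text{so that}\qquad \sum_{j\ge1}n_j\le\frac{\kappa^3T}{5}.
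\]
The levels with $b_j\ge1$ are called \emph{active}. They form a finite, possibly empty, range $1,\dots,j_T$. Each level has a register $\bv_j$, which initially holds $\bx^{(0)}$ and is kept from one epoch to the next. An epoch consists of three phases.

\begin{enumerate}
\item \textbf{Search.} For each active level $j$, start from $\bx_{j,1}=\bx^{(0)}$ and iterate
\begin{equation}\label{eq:search}
\bx_{j,i+1}=\bx_{j,i}-\frac1{\sqrt{M_j}}\,\frac{\overline\bPsi_{j,i}}{\|\overline\bPsi_{j,i}\|},\qquad i\in[M_j].
\end{equation}
Here $\overline\bPsi_{j,i}$ is the average of $\bPsi(\by)$ over $b_j$ queries at $\bx_{j,i}$. Let $\widehat\Sigma_j$ be the average of $\bphi_j(\by)\bphi_j(\by)^\top$ over all these $n_j$ answers, and define the whitened features
\[
\bGam_j\coloneqq(\widehat\Sigma_j+\zeta_j\mathrm{Id})^{-1/2}\bphi_j .
\]

\item \textbf{Scan.} A \emph{test of level $j$} at a point queries that point repeatedly and tracks the average $\overline\bxi_s$ of $\bGam_j(\by)$ over the first $s$ answers. It \emph{rejects} at the first $s\in\{b_j,\dots,n_j\}$ with
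\begin{equation}\label{eq:test}
\|\overline\bxi_s\|>\kappa\rho_j+\gamma_j\ln(s/b_j),
\end{equation}
and \emph{accepts} after $n_j$ queries if there is no such $s$. For $j=1,\dots,j_T$ in turn, test $\bx_{j,1},\dots,\bx_{j,M_j}$ until one is accepted or the list ends. Store the accepted point, if any, in $\bv_j$. The phase is aborted if it needs more than $T-2\sum_jn_j$ queries.

\item \textbf{Merge.} Set $\hx=\bv_{j_T}$. For $j=j_T,\dots,1$ in turn, average $\bGam_j(\by)$ over $n_j$ new queries at $\hx$. If this average has norm larger than $\rho_{j-2}$, replace $\hx$ by $\bv_j$.
\end{enumerate}

The three phases use at most $T$ queries, and any remaining queries are discarded. The output $\hx^{(t)}$ is the point $\hx$ from the last epoch completed by time $t$. It is $\bx^{(0)}$ until an epoch with an active level has been completed.

\section{Main Results}\label{sec:main}

Subsection~\ref{sub:assump} lists the conditions on the cost and the noise, and Subsection~\ref{sub:guar} states the bounds.

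\subsection{Assumptions}\label{sub:assump}

\begin{assump}\label{as:cost}
The cost belongs to $\calF(L,\Delta)$ for some $L,\Delta>0$.
\end{assump}

\begin{assump}\label{as:noise}
The vectors $\bz^{(k)}$ in \eqref{eq:oracle} are independent of each other and of the method's internal randomness. They have a common law $P$, which is invariant under $\bz\mapsto-\bz$.
\end{assump}

The upper bound needs nothing more. To identify its constant and to prove the lower bound, we use the following condition.

\begin{assump}\label{as:regular}
The law $P$ has a positive density $p$, and $\ln p$ is locally Lipschitz. If $G(\bz)$ is the Lipschitz constant of $\ln p$ on the unit ball centred at $\bz$, then $\E\, e^{c_0G(\bz)}<\infty$ for some $c_0>0$.
\end{assump}

\begin{remark}
Assumption~\ref{as:regular} holds for non-degenerate Gaussian noise and whenever $\ln p$ is Lipschitz. The latter case includes Laplace, Student and Cauchy laws and their products, so no mean is required.
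\end{remark}

Under Assumption~\ref{as:regular}, the score $\bsig=-\nabla\ln p$ exists almost everywhere and $\|\bsig\|\le G$. The \emph{Fisher information matrix} $\calI\coloneqq\E[\bsig(\bz)\bsig(\bz)^\top]$ is therefore finite.

\subsection{Guarantees}\label{sub:guar}

We first define a constant that makes sense for every symmetric law. Let $A_j$ be the expected Jacobian of $\bphi_j$ at $\bz$, and put
\[
\Sigma_j\coloneqq\E[\bphi_j(\bz)\bphi_j(\bz)^\top],\qquad \calI_j\coloneqq A_j^\top(\Sigma_j+\zeta_j\mathrm{Id})^{-1}A_j .
\]

\begin{lemma}\label{lm:info}
Under Assumption~\ref{as:noise}, the numbers $\lambda_{\min}(\calI_j)$ are non-decreasing and converge to a limit $J(P)\in(0,\infty]$. If Assumption~\ref{as:regular} also holds, then $J(P)=\lambda_{\min}(\calI)$.
\end{lemma}

The next lemma explains the logarithmic threshold in \eqref{eq:test}. Put $R\coloneqq4/\kappa^2$.

\begin{lemma}\label{lm:late}
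For every active level $j$ and every integer $s\in[Rb_j,n_j]$, there is a deterministic $\bw\in\R^s$ with
\[
\sum_{k=1}^sw_k=0,\qquad \|\bw\|^2\le s,\qquad \|\bw\|_\infty\le1+\ln M_j,
\]
and with the following property. If a test of level $j$ observes the features $\bxi_1,\bxi_2,\dots$ and rejects at time $s$, then $\|\sum_{k=1}^sw_k\bxi_k\|\ge(1-\kappa)\gamma_js$.
\end{lemma}

The weights sum to zero, so this statistic is centred at every point of $\R^d$. For whitened features, losing $s$ queries on a rejected candidate thus has probability at most about $e^{-\gamma_j^2s/2}$. This leads to our first main result. Let
\[
h(x)\coloneqq\frac{x}{2\ln^2x}\quad\text{for }x\in(0,1),\qquad h(0)\coloneqq0 .
\]

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:nonlin}, \ref{as:cost} and \ref{as:noise} hold, and let $\hx^{(t)}$ be the output of the method of Section~\ref{sec:method}. For every $J'\in(0,J(P))$ there is $\theta_0\in(0,1)$ such that, for all $\theta\in(0,\theta_0]$,
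\begin{equation}\label{eq:upper}
\limsup_{t\to\infty}\frac1t\ln\sup_{f\in\calF(L,\Delta)}\Prob_f(X_t\ge\theta)\le-(1-23\kappa)\,J'\,h(\theta).
\end{equation}
In particular, $\{X_t\}$ satisfies an LDP upper bound with decay rate $t$ and rate function
\[
I(x)=\begin{cases}(1-23\kappa)\,J'\,h(\min\{x,\theta_0\}),&x\ge0,\\ +\infty,&x<0.\end{cases}
\]
\end{theorem}

\begin{remark}
The threshold $\theta_0$ depends on $P,\bPsi,L,\Delta,\kappa$ and $J'$, but the method uses only $\bPsi$ and $\kappa$. The nonlinearity does not affect the leading constant. The method uses restarts, growing batches and tests, so Theorem~\ref{thm:upper} makes no claim about the plain recursion analyzed in \cite{source}.
\end{remark}

The lower bound rests on a deterministic statement. Points on a circle arrive one at a time, and a number $U_k$ must be announced at each. The numbers can be chosen to stay close to a single Lipschitz function, which has a small integral and is large at every frequently visited point.

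\begin{lemma}\label{lm:online}
Let $\kappa\in(0,1/4]$, $K\ge4/\kappa$ and $n\in\N$, and let $\T$ be a circle of length $K/\kappa$. There are continuous maps $U_k:\T^k\to[0,\infty)$, $k\in[n]$, with the following property. For all $s_1,\dots,s_n\in\T$ there is a $1$-Lipschitz function $F^\star:\T\to[0,\infty)$ such that, writing $U_k=U_k(s_1,\dots,s_k)$:
\begin{enumerate}
\item $\sum_{k=1}^n\big(U_k+1-F^\star(s_k)\big)^2\le n$;
\item $\int_\T F^\star\le K/2$, $\ \max F^\star\le1+\ln(1+K)$, and $U_k\le F^\star(s_k)$ for all $k$;
\item if a point $s$ occurs at least $\kappa n/2$ times among $s_1,\dots,s_n$, then $F^\star(s)\ge\ln(\kappa K/4)-1$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:noise} and \ref{as:regular} hold, let $J=\lambda_{\min}(\calI)$, and fix $\kappa\in(0,1/4]$. There are $\theta_1=\theta_1(P,\kappa)>0$ and $K_1=K_1(\kappa)$ such that the following holds whenever $0<\theta\le\theta_1$ and $K\coloneqq L\Delta/\theta\ge K_1$. There is a finite family $\mathcal H\subset\calF(L,\Delta)$ such that, for every $t\in\N$ and every method,
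\[
\max_{f\in\mathcal H}\Prob_f(X_t>\theta)\ge\exp\Big(-(1+\kappa)^7\,\frac{J\theta\,(t+1)}{2\ln^2K}-\frac{20K}{\kappa^3}\Big).
\]
\end{theorem}

\begin{remark}
The costs in $\mathcal H$ are periodic functions of one linear coordinate, so they are bounded and have bounded gradients. The family does not depend on $t$. Hence every method has a single cost on which the bound holds for infinitely many $t$. For fixed $\theta$, the exponent tends to zero as $L\Delta\to\infty$. At decay rate $t$, no method can therefore guarantee a positive exponent that is independent of the problem parameters.
\end{remark}

For fixed $L$ and $\Delta$ we have $\ln K\sim\ln(1/\theta)$ as $\theta\to0$. Combining Lemma~\ref{lm:info} with the two theorems, and letting $\kappa\downarrow0$ and $J'\uparrow J(P)$, gives the optimal exponent.

\begin{corollary}\label{cor:exact}
Under Assumptions \ref{as:noise} and \ref{as:regular}, for every dimension $d\ge1$ and all $L,\Delta>0$,
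\[
\lim_{\theta\to0}\frac{\ln^2\theta}{\theta}\,\liminf_{t\to\infty}\frac{-\ln p_t^\star(\theta)}{t}
=\lim_{\theta\to0}\frac{\ln^2\theta}{\theta}\,\limsup_{t\to\infty}\frac{-\ln p_t^\star(\theta)}{t}
=\frac{\lambda_{\min}(\calI)}2 .
\]
\end{corollary}

\begin{remark}
The formula can be read as follows. A method has to divide its budget among about $K$ candidates, so the relevant sample sizes range from $t/K$ to $t$. The noise can move a running estimate of the gradient by $\sqrt\theta$ through equal shifts on each of these $\ln K$ logarithmic scales. Doing so costs $\frac J2(\sqrt\theta/\ln K)^2$ in relative entropy per query.
\end{remark}

\begin{example}
If the noise has independent, identically distributed coordinates, then $\lambda_{\min}(\calI)$ is the Fisher information of one coordinate. Standard Cauchy noise and Gaussian noise of variance $2$ both give $1/2$, so their optimal exponents agree to leading order. For the coordinate density $\frac{a-1}{2}(1+|z|)^{-a}$ of \cite[Example~1]{source}, with any $a>1$, we get
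\[
\lambda_{\min}(\calI)=a^2\,\E(1+|z|)^{-2}=\frac{a^2(a-1)}{a+1}.
\]
The rate functions given in \cite{source} for $a\in(2,3)$ decrease polynomially in $d$ for sign and exponentially in $d$ for normalization. The optimal leading constant does not depend on $d$, although $\theta_0$ may.
\end{example}

Finally, we show that a zero-mean condition cannot take the place of symmetry. The proof is a change of measure in the style of Bahadur \cite{bahadur}.

\begin{proposition}\label{prop:nosym}
Suppose a method satisfies $X_t\to0$ in probability for every cost $\frac12\|\bx-\ba\|^2$, $\ba\in\R^d$, and every bounded zero-mean noise law. Let $P$ be symmetric, with $\E\,e^{\lambda z_1}=\infty$ for all $\lambda>0$. Then, for $f(\bx)=\frac12\|\bx\|^2$, noise law $P$ and every $\theta>0$, we have $\lim_{t\to\infty}t^{-1}\ln\Prob(X_t>\theta)=0$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

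For regular symmetric noise, the optimal failure probability in smooth non-convex optimization decays exponentially in $t$, with exponent asymptotic to $\lambda_{\min}(\calI)\theta/(2\ln^2\theta)$ as $\theta\to0$. An online method that uses only the symmetry of the noise comes arbitrarily close to this exponent. The upper bound is asymptotic, and we have not tried to make its constants practical. The exact exponent at a fixed threshold remains open, as does its order when $J(P)=\infty$. We also do not know whether one method can remove the slack $\kappa$ at all small thresholds at once, or what the answer is for state-dependent noise.

\appendix

\section{Introduction}

Appendix~\ref{app:proofs} proves the statements of Section~\ref{sec:main}. Subsections \ref{app:tools}--\ref{app:upper} concern the upper bound. Subsections \ref{app:online} and \ref{app:lower} concern the lower bound, and Subsection~\ref{app:nosym} proves Proposition~\ref{prop:nosym}.

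\section{Missing Proofs}\label{app:proofs}

\subsection{Concentration and properties of the features}\label{app:tools}

\begin{lemma}\label{lm:conc}
Let $\bxi_1,\dots,\bxi_s$ be independent, identically distributed vectors in a Euclidean space, with $\|\bxi_k\|\le B$. Let $\bw\in\R^s\setminus\{\mathbf 0\}$, $r>0$ and $\bW=\sum_kw_k(\bxi_k-\E\bxi_k)$. Then
\begin{equation}\label{eq:hoeff}
\Prob(\|\bW\|\ge r)\le2\exp\Big(-\frac{r^2}{8B^2\|\bw\|^2}\Big).
\end{equation}
If in addition $\mathrm{Cov}(\bxi_1)\preceq\mathrm{Id}$, then, for some $D\ge2$ depending only on $\kappa$ and the dimension,
\begin{equation}\label{eq:bern}
\Prob(\|\bW\|\ge r)\le D\exp\Big(-\frac{(1-\kappa)^2r^2}{2\|\bw\|^2+2Br\|\bw\|_\infty}\Big).
\end{equation}
\end{lemma}

\begin{proof}
By \cite[Theorem 3.5]{pinelis}, a Hilbert space martingale started at zero, whose increments are bounded in norm by constants $a_k$, reaches norm $r$ with probability at most $2\exp(-r^2/(2\sum_ka_k^2))$. Taking $a_k=2B|w_k|$ gives \eqref{eq:hoeff}.

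For \eqref{eq:bern}, choose $D$ unit vectors $\bu$ such that $\max_\bu\langle\bu,\bv\rangle\ge(1-\kappa)\|\bv\|$ for all $\bv$. Each $\langle\bu,\bW\rangle$ has variance at most $\|\bw\|^2$ and summands bounded by $2B\|\bw\|_\infty$. Apply the scalar Bernstein inequality and a union bound.
\end{proof}

Define
\[
\bmm_j(\bg)\coloneqq\E\,\bphi_j(\bg+\bz),\qquad \mu_j(\bg)\coloneqq\big\|(\Sigma_j+\zeta_j\mathrm{Id})^{-1/2}\bmm_j(\bg)\big\|.
\]

\begin{lemma}\label{lm:features}
Under Assumption~\ref{as:noise}, the map $\bPsi_0$ satisfies Assumption~\ref{as:nonlin} with $C=1$ and some $\alpha=\alpha_0>0$. Moreover:
\begin{enumerate}
\item $\frac{\alpha_0}{2}\min\{1,\|\bg\|\}\le\|\bmm_j(\bg)\|\le\|\bg\|$, and $\|\bmm_j(\bg)\|\le\sqrt2\,\mu_j(\bg)$;
\item $\mu_j(\bg)$ is non-decreasing in $j$;
\item for fixed $j$, $\ \mu_j(\bg)^2=\bg^\top\calI_j\bg+o(\|\bg\|^2)$ as $\bg\to\mathbf 0$.
\end{enumerate}
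\end{lemma}

\begin{proof}
The Jacobian of $\bPsi_0$ is continuous and positive definite, with norm at most one. The same holds for $\bPhi_0(\bg)=\E\,\bPsi_0(\bg+\bz)$. By compactness, the Jacobian of $\bPhi_0$ is at least $\alpha_0\mathrm{Id}$ on the unit ball, for some $\alpha_0\in(0,1]$. Symmetry gives $\bPhi_0(\mathbf 0)=\mathbf 0$. Integrating along the segment from $\mathbf 0$ to $\bg$ gives both inequalities of Assumption~\ref{as:nonlin}.

The first block of $\bmm_j$ is $\bPhi_0/2$. The map $\bmm_j$ is $1$-Lipschitz and vanishes at zero, and $\Sigma_j+\zeta_j\mathrm{Id}\preceq2\,\mathrm{Id}$. These facts give part 1. Part 2 follows from
\[
\mu_j(\bg)^2=\sup_{\ba\ne\mathbf 0}\frac{\big(\E\langle\ba,\bphi_j(\bg+\bz)\rangle\big)^2}{\E\langle\ba,\bphi_j(\bz)\rangle^2+\zeta_j\|\ba\|^2},
\]
since $\ba$ can be padded with zeros and $\zeta_j$ decreases. Finally, dominated convergence gives $\bmm_j(\bg)=A_j\bg+o(\|\bg\|)$, and part 3 follows.
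\end{proof}

\subsection{Proofs of Lemmas \ref{lm:info} and \ref{lm:late}}

\begin{proof}[Proof of Lemma \ref{lm:info}]
Lemma~\ref{lm:features} gives $\frac{\alpha_0^2}{8}\mathrm{Id}\preceq\calI_j\preceq\calI_{j+1}$, which proves the first claim.

Under Assumption~\ref{as:regular}, $\nabla p=-\bsig p$ is integrable, and integration by parts gives $A_j=\E[\bphi_j(\bz)\bsig(\bz)^\top]$. Fix $\bu\in\R^d$ and write $\sigma_\bu=\langle\bu,\bsig\rangle$ and $\psi_\ba=\langle\ba,\bphi_j\rangle$. Then
\[
\bu^\top\calI_j\bu=\sup_{\ba\ne\mathbf 0}\frac{(\E[\psi_\ba\sigma_\bu])^2}{\E\psi_\ba^2+\zeta_j\|\ba\|^2}.
\]
Since $\zeta_j\to0$, the right-hand side converges to the squared $L^2(P)$ norm of the projection of $\sigma_\bu$ onto the closed span of all the features.

This span contains every odd function in $L^2(P)$. Indeed, suppose $\psi$ is odd and orthogonal to every $\sin\langle\bom_m,\cdot\rangle$. By symmetry it is also orthogonal to all cosines. The Fourier transform of the finite signed measure $\psi\,dP$ is continuous and vanishes on a dense set, so $\psi=0$. As $\sigma_\bu$ is odd, we conclude that $\bu^\top\calI_j\bu\to\bu^\top\calI\bu$ for every $\bu$. Hence $\calI_j\to\calI$.
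\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:late}]
We drop the index $j$. Define the weights by
\[
\sum_{k=1}^sw_k\bxi_k=\sum_{u=b}^{s-1}(\overline\bxi_s-\overline\bxi_u),\qquad\text{that is,}\qquad w_k=\frac{s-b}{s}-\sum_{u=\max\{k,b\}}^{s-1}\frac1u .
\]
They are a truncated form of the scores in \cite{savage}. The first identity shows that they sum to zero. The second shows that $|w_k|\le1+\ln(s/b)\le1+\ln M$.

To compute $\|\bw\|^2$, apply the first identity to independent scalars $\xi_k$ of unit variance. Their averages satisfy $\mathrm{Cov}(\overline\xi_l,\overline\xi_{l'})=1/\max\{l,l'\}$. The increments $\overline\xi_{l+1}-\overline\xi_l$ are therefore uncorrelated, with variances $1/(l(l+1))$. Hence
\[
\|\bw\|^2=\mathrm{Var}\Big(\sum_{l=b}^{s-1}(l-b+1)(\overline\xi_{l+1}-\overline\xi_l)\Big)=\sum_{l=b}^{s-1}\frac{(l-b+1)^2}{l(l+1)}\le s.
\]

If the test rejects at time $s$, then \eqref{eq:test} holds at $s$ and fails at $b,\dots,s-1$. Consequently
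\[
\Big\|\sum_kw_k\bxi_k\Big\|\ge\sum_{u=b}^{s-1}\big(\|\overline\bxi_s\|-\|\overline\bxi_u\|\big)\ge\gamma\sum_{u=b}^{s-1}\ln\frac su\ge\gamma\int_b^s\ln\frac su\,du=\gamma s\Big(1-\frac{1+\ln x}{x}\Big),
\]
where $x=s/b\ge4/\kappa^2$. It remains to note that $(1+\ln x)/x\le2/\sqrt x\le\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We start with a bound on the candidates produced by the search phase.

\begin{lemma}\label{lm:search}
Let Assumptions \ref{as:nonlin}--\ref{as:noise} hold, and put $C_1=\frac{4C}{\alpha}(\Delta+2+L/2)$. For each active level $j$, with probability at least $1-3^{M_j}\exp(-\alpha^2b_j/(64C^2))$,
\begin{equation}\label{eq:avg}
\frac1{M_j}\sum_{i=1}^{M_j}\|\nabla f(\bx_{j,i})\|\le\frac{C_1}{\sqrt{M_j}} .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $j$. Let $\bg_i=\nabla f(\bx_i)$, $\be_i=\overline\bPsi_i-\bPhi(\bg_i)$ and $Y_i=b\|\be_i\|^2/(16C^2)$. Conditionally on the past, \eqref{eq:hoeff} gives $\Prob(Y_i\ge y)\le2e^{-2y}$, and so $\E e^{Y_i}\le3$. By Markov's inequality, the event $\sum_i\|\be_i\|^2\le\alpha^2/4$ has at least the stated probability. We claim that on this event
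\begin{equation}\label{eq:angle}
\Big\langle\bg_i,\frac{\overline\bPsi_i}{\|\overline\bPsi_i\|}\Big\rangle\ge\frac{\alpha}{4C}\|\bg_i\|-\frac4\alpha\|\be_i\|\qquad\text{for all }i.
\end{equation}
This is clear if $\bg_i=\mathbf 0$. Otherwise put $q=\min\{1,\|\bg_i\|\}$. If $\|\be_i\|\le\alpha q/2$, then $\langle\bg_i,\overline\bPsi_i\rangle\ge\alpha q\|\bg_i\|/2$ and $\|\overline\bPsi_i\|\le2Cq$, which gives \eqref{eq:angle}. If $\|\be_i\|>\alpha q/2$, then $q<1$, because $\|\be_i\|\le\alpha/2$. In that case $\|\bg_i\|<2\|\be_i\|/\alpha$, and \eqref{eq:angle} holds because its left-hand side is at least $-\|\bg_i\|$.

Now sum the smoothness inequality along \eqref{eq:search} and use $\sum_i\|\be_i\|\le\alpha\sqrt M/2$. This yields
\[
\frac{\alpha}{4C\sqrt M}\sum_{i=1}^M\|\bg_i\|\le\Delta+\frac{4}{\alpha\sqrt M}\sum_{i=1}^M\|\be_i\|+\frac L2\le\Delta+2+\frac L2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
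Constants $c>0$, and the meaning of ``$j$ large'', depend only on $P,\bPsi,L,\Delta$ and $\kappa$. Terms $o(T)$ refer to $T\to\infty$ at a fixed level, which is then active. All estimates are uniform over $f\in\calF(L,\Delta)$. Define the decreasing sequences
\[
\lambda_j=\tfrac12(1-\kappa)^5\gamma_j^2,\qquad \nu_j=j^{-7/4}\rho_j^2 .
\]
Since $\ln M_j\ge2\kappa j$, we have $\lambda_j/\nu_j\to0$.

Call an event in an epoch of length $T$ \emph{$j$-negligible} if its probability is at most $\exp(-c\nu_jT+o(T))$, with $c$ independent of $j$. A union of a fixed number of $i$-negligible events with $i\le j$ is $j$-negligible. From the definitions and $M_j\le4j^{1/4}\rho_j^{-2}$,
\begin{equation}\label{eq:sizes}
\min\{b_j,\ n_j\zeta_j^2,\ n_j\zeta_j\rho_j^2\}\ge c\nu_jT-o(T).
\end{equation}

Given the search phase, let $\widehat\mu_j(\bg)=\|\E_\bz\bGam_j(\bg+\bz)\|$. We always have $\zeta_j\mathrm{Id}\preceq\widehat\Sigma_j+\zeta_j\mathrm{Id}\preceq2\,\mathrm{Id}$, and therefore
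\begin{equation}\label{eq:crude}
\|\bGam_j\|\le\zeta_j^{-1/2},\qquad 2^{-1/2}\|\bmm_j(\bg)\|\le\widehat\mu_j(\bg)\le\zeta_j^{-1/2}\|\bmm_j(\bg)\|.
\end{equation}
By the values of $\mu_j$ and $\widehat\mu_j$ at a point $\bx$ we mean their values at $\bg=\nabla f(\bx)$.

\medskip\noindent\emph{Step 1: whitening.} Call level $j$ \emph{sound} if \eqref{eq:avg} holds and $\|\widehat\Sigma_j-\Sigma_j\|\le\kappa\zeta_j$. The map $\bphi_j\bphi_j^\top$ is $2$-Lipschitz. Hence, when \eqref{eq:avg} holds,
\[
\|\widehat\Sigma_j-\Sigma_j\|\le\frac{2C_1}{\sqrt{M_j}}+\Big\|\frac1{n_j}\sum_\bz\bphi_j(\bz)\bphi_j(\bz)^\top-\Sigma_j\Big\|,
\]
where the sum runs over the $n_j$ noise vectors used in the search at level $j$. The first term is at most $\kappa\zeta_j/2$ for $j$ large. By \eqref{eq:hoeff} in the Frobenius norm, the second term exceeds $\kappa\zeta_j/2$ with probability at most $2\exp(-\kappa^2n_j\zeta_j^2/32)$.

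By Lemma~\ref{lm:search} and \eqref{eq:sizes}, there is thus $j_0$ such that, for $j\ge j_0$, the event that level $j$ is not sound is $j$-negligible. Let $\mathcal S_j$ be the event that levels $j_0,\dots,j$ are all sound. Its complement is $j$-negligible.

At a sound level, $\widehat\Sigma_j+\zeta_j\mathrm{Id}$ lies between $1-\kappa$ and $1+\kappa$ times $\Sigma_j+\zeta_j\mathrm{Id}$. Therefore
\begin{equation}\label{eq:equiv}
e^{-\kappa}\mu_j\le\widehat\mu_j\le e^{\kappa}\mu_j .
\end{equation}
Also, if $\|\bg\|\le\zeta_j/4$, the second moment matrix of $\bphi_j(\bg+\bz)$ is at most $\Sigma_j+\frac{\zeta_j}2\mathrm{Id}\preceq\widehat\Sigma_j+\zeta_j\mathrm{Id}$. So at a sound level,
\begin{equation}\label{eq:white}
\mathrm{Cov}_\bz\big(\bGam_j(\bg+\bz)\big)\preceq\mathrm{Id}\qquad\text{whenever }\|\bg\|\le\zeta_j/4 .
\end{equation}

\medskip\noindent\emph{Step 2: time lost on one candidate.} Condition on the search phase. Consider a test of level $i$ at a point with gradient $\bg$. Let $N$ be its rejection time, with $N=0$ if it accepts. Fix $s\in[Rb_i,n_i]$, and let $D_i$ be the constant in \eqref{eq:bern} for dimension $d+i$. We distinguish three cases, enlarging $j_0$ where necessary.

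Suppose that $i\ge j_0$ is sound and $\|\bg\|\le\zeta_i/4$. Note that $\gamma_i(1+\ln M_i)\le2\rho_i$. Lemma~\ref{lm:late}, \eqref{eq:bern} and \eqref{eq:white} give
\[
\Prob(N=s)\le D_i\exp\Big(-\frac{(1-\kappa)^4\gamma_i^2s}{2+4\zeta_i^{-1/2}\rho_i}\Big)\le D_ie^{-\lambda_is},
\]
because $\zeta_i^{-1/2}\rho_i\to0$.

Suppose that $i\ge j_0$ and $\|\bg\|>\zeta_i/4$. By \eqref{eq:crude} and Lemma~\ref{lm:features}, $\widehat\mu_i(\bg)\ge\alpha_0\zeta_i/12\ge2\rho_i$. The event $N=s$ requires $\|\overline\bxi_{s-1}\|\le\rho_i$, so this average is at distance at least $\alpha_0\zeta_i/24$ from its mean. By \eqref{eq:hoeff}, $\Prob(N=s)\le2e^{-c\zeta_i^3s}\le2e^{-\lambda_is}$.

Finally, suppose that $i<j_0$. Lemma~\ref{lm:late} and \eqref{eq:hoeff} give $\Prob(N=s)\le2\exp(-(1-\kappa)^2\zeta_i\gamma_i^2s/8)$. There are finitely many such levels and $\lambda_j\to0$, so this is at most $2e^{-\lambda_js}$ for $j$ large.

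It follows that, for $j$ large and on $\mathcal S_j$, every test of a level $i\le j$ satisfies
\begin{equation}\label{eq:mgf}
\E\,e^{\lambda_jN}\le e^{\lambda_jRb_i}+D_in_i\le(1+D_in_i)\,e^{\lambda_jRb_i}.
\end{equation}

\medskip\noindent\emph{Step 3: one scan.} Let $j$ be large and condition on a search phase in $\mathcal S_j$. We may imagine that every candidate of every level is tested to completion with independent noise, and that the method reads only some of these tests. Three things can go wrong at level $j$.

(a) \emph{A point with $\widehat\mu_j>\rho_j$ is accepted.} The threshold in \eqref{eq:test} equals $(1-\kappa)\rho_j$ at $s=n_j$. By \eqref{eq:hoeff}, this event has probability at most $2M_j\exp(-\kappa^2n_j\zeta_j\rho_j^2/8)$.

(b) \emph{All candidates are rejected.} By \eqref{eq:avg}, at least half of them have gradient norm at most $2C_1j^{-1/8}\rho_j$. By \eqref{eq:crude} and Lemma~\ref{lm:features}, these satisfy $\widehat\mu_j\le2C_1j^{-1/16}\rho_j\le\kappa\rho_j/2$. By \eqref{eq:hoeff} and a union bound over $s$, each of them is rejected with probability at most $2n_j\exp(-\kappa^2b_j\zeta_j\rho_j^2/32)$. The tests are independent, so all are rejected with probability at most $(2n_j)^{M_j}\exp(-\kappa^2n_j\zeta_j\rho_j^2/64)$.

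(c) \emph{The phase is aborted before level $j$ is finished.} Let $\mathcal N$ be the sum of $N$ over all candidates of levels $1,\dots,j$. The method runs at most one accepting test per level, so this event implies $\mathcal N>T-3\sum_in_i$. By \eqref{eq:mgf} and Markov's inequality, its probability is at most
\[
\prod_{i\le j}(1+D_in_i)^{M_i}\exp\Big(-\lambda_j\Big(T-(R+3)\sum_in_i\Big)\Big)\le e^{-(1-\kappa)\lambda_jT+o(T)}.
\]
Here we used $(R+3)\sum_in_i\le\kappa T$, and that $M_i$ and $D_i$ do not depend on $T$.

By \eqref{eq:sizes}, the events (a) and (b) are $j$-negligible. Call a point \emph{$j$-good} if $\mu_j\le\rho_{j-1}$ there. Using \eqref{eq:equiv} and removing the conditioning, we obtain two conclusions for $j$ large. The event that the epoch stores in $\bv_j$ a point that is not $j$-good is $j$-negligible. The event that it stores nothing in $\bv_j$ has probability at most $e^{-(1-\kappa)\lambda_jT+o(T)}$.

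\medskip\noindent\emph{Step 4: the registers.} Put $\lambda_j'=(1-2\kappa)\lambda_j$. We have $T_k\to\infty$, $t_k\le(1+1/\kappa)T_k$ and $\lambda_j/\nu_j\to0$. Hence, for $j$ large and then $k$ large, a $j$-negligible event of epoch $k$ has probability at most $e^{-\lambda_j't_k}$.

Let $\pi_k$ be the probability that $\bv_j$ is not $j$-good after the scan of epoch $k$. The search and scan of an epoch are independent of all earlier epochs. By Step 3, for $k$ large,
\[
\pi_k\le e^{-\lambda_j't_k}+e^{-\lambda_j'T_k}\pi_{k-1}.
\]
Thus $\pi_ke^{\lambda_j't_k}$ grows by at most one per epoch, and $\pi_k\le\exp(-\lambda_j't_k+o(t_k))$.

\medskip\noindent\emph{Step 5: the merge.} Let $j$ be large. Consider the event that, in epoch $k$:
\begin{itemize}
\item $\mathcal S_{j+4}$ holds;
\item $\bv_i$ is $i$-good for $i=j+1,\dots,j+4$;
\item for every $i\le j+4$, the average at step $i$ of the merge is within $\kappa\rho_i$ of its conditional mean.
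\end{itemize}
By \eqref{eq:hoeff} and \eqref{eq:sizes}, failure of the last condition is $(j+4)$-negligible. By Steps 1 and 4, the whole event fails with probability at most $\exp(-\lambda'_{j+4}t_k+o(t_k))$. We show that on this event the final point $\hx$ has $\mu_j\le\rho_j$. We use that $\rho_l+\kappa\rho_i\le\rho_{l-1}$ whenever $l\le i$.

If step $j+4$ keeps the current point, then that point has $\widehat\mu_{j+4}\le\rho_{j+1}$, and so $\mu_{j+4}\le\rho_j$ by \eqref{eq:equiv}. After step $j+1$, the current point is either such a point or one of $\bv_{j+1},\dots,\bv_{j+4}$. Since $\mu_i$ is non-decreasing in $i$, it has $\mu_j\le\rho_j$ in each case.

This point is kept at every step $i\le j$. Indeed, if $i\ge j_0$, then $\widehat\mu_i\le e^\kappa\rho_j\le\rho_{i-1}$ by \eqref{eq:equiv}. If $i<j_0$, then \eqref{eq:crude} and Lemma~\ref{lm:features} give $\widehat\mu_i\le(2/\zeta_i)^{1/2}\rho_j\le\rho_{i-1}$, as $j$ is large. In both cases the average at step $i$ has norm at most $\rho_{i-2}$.

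If $t_k\le t<t_{k+1}$, then $t_k\ge(t-1)/(1+\kappa)$. We conclude that, for all large $j$,
\begin{equation}\label{eq:level}
\limsup_{t\to\infty}\frac1t\ln\sup_{f\in\calF(L,\Delta)}\Prob_f\big(\mu_j(\nabla f(\hx^{(t)}))>\rho_j\big)\le-\frac{\lambda'_{j+4}}{1+\kappa}.
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.} Choose $l$ with $\lambda_{\min}(\calI_l)>J'$. By parts 1 and 3 of Lemma~\ref{lm:features}, for all small $\theta$, the inequality $\|\bg\|^2\ge\theta$ implies $\mu_l(\bg)^2>J'\theta$. Let $j$ be the smallest level with $\rho_j^2\le J'\theta$. For small $\theta$, this level is large and exceeds $l$. Hence $X_t\ge\theta$ implies the event in \eqref{eq:level}.

Moreover, $\rho_{j+4}^2\ge e^{-10\kappa}J'\theta$, and $\ln M_{j+4}\sim\ln(1/\theta)$ as $\theta\to0$. For small $\theta$ we therefore have
\[
\frac{\lambda'_{j+4}}{1+\kappa}\ge\frac{(1-2\kappa)^3(1-\kappa)^5e^{-10\kappa}}{1+\kappa}\cdot\frac{J'\theta}{2\ln^2M_{j+4}}\ge(1-23\kappa)J'h(\theta),
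\]
since the first factor is at least $1-22\kappa$. This proves \eqref{eq:upper}.

For the LDP upper bound, let $A$ be a closed set that meets $[0,\infty)$, and let $x=\min(A\cap[0,\infty))$. Then $\Prob(X_t\in A)\le\Prob(X_t\ge\min\{x,\theta_0\})$. Also $\inf_AI=I(x)$, because $h$ is increasing. So \eqref{eq:ldp} follows from \eqref{eq:upper} when $x>0$. The remaining cases are trivial.
\end{proof}

\subsection{Proof of Lemma \ref{lm:online}}\label{app:online}

\begin{proof}
Let $\mathcal L$ be the set of non-negative $1$-Lipschitz functions on $\T$. For $S\subseteq[n]$ define
\[
V(S)\coloneqq\max_{F\in\mathcal L}\Big\{\sum_{k\in S}F(s_k)-\frac nK\int_\T(e^F-1)\Big\},\qquad U_k\coloneqq V([k])-V([k-1]).
\]
Every $F\in\mathcal L$ is at least $\max F-1$ on an arc of length two, so
\begin{equation}\label{eq:peak}
\int_\T(e^F-1)\ge2\big(e^{\max F-1}-1\big).
\end{equation}
The maximization can thus be restricted to a uniformly bounded set, and the maximum is attained by the Arzel\`a--Ascoli theorem. We have $V(\emptyset)=0$. Each $U_k$ is a non-negative Lipschitz function of $(s_1,\dots,s_k)$. Let $F^\star$ be a maximizer for $S=[n]$.

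We first check that $V$ is supermodular, by the standard lattice argument \cite{topkis}:
\begin{equation}\label{eq:super}
V(S\cup\{k\})-V(S)\le V(S'\cup\{k\})-V(S')\qquad\text{for }S\subseteq S',\ k\notin S'.
\end{equation}
Let $F$ and $F'$ be maximizers for $S\cup\{k\}$ and $S'$, respectively. Use $\max\{F,F'\}\in\mathcal L$ for $S'\cup\{k\}$ and $\min\{F,F'\}\in\mathcal L$ for $S$. The sum of the two integrals is unchanged, and the sum of the point evaluations does not decrease. This proves \eqref{eq:super}.

We draw two consequences. First, $U_k\le V([n])-V([n]\setminus\{k\})\le F^\star(s_k)$, where the last step uses $F^\star$ as a competitor for $[n]\setminus\{k\}$. So the residuals $r_k\coloneqq F^\star(s_k)-U_k$ are non-negative. Second, for every $S\subseteq[n]$,
\begin{equation}\label{eq:core}
\sum_{k\in S}U_k\ge\sum_{k\in S}\big(V(S\cap[k])-V(S\cap[k-1])\big)=V(S).
\end{equation}

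The sum of all the $U_k$ equals $V([n])$, and therefore
\begin{equation}\label{eq:first}
\sum_{k=1}^nr_k=\frac nK\int_\T(e^{F^\star}-1).
\end{equation}
Next, fix $y\ge0$ and apply \eqref{eq:core} to $S=\{k:r_k>y\}$. Bounding $V(S)$ from below with the competitor $(F^\star-y)_+$, we get
\[
\sum_{k=1}^n(r_k-y)_+=\sum_{k\in S}\big(F^\star(s_k)-y-U_k\big)\le\frac nK\int_\T\big(e^{(F^\star-y)_+}-1\big).
\]
Integration over $y\in[0,\infty)$ gives
\begin{equation}\label{eq:second}
\frac12\sum_{k=1}^nr_k^2\le\frac nK\int_\T\big(e^{F^\star}-1-F^\star\big).
\end{equation}
Combining \eqref{eq:first} and \eqref{eq:second},
\[
0\le\sum_{k=1}^n(r_k-1)^2\le n-\frac{2n}{K}\int_\T F^\star .
\]
This proves part 1 and the bound $\int_\T F^\star\le K/2$. By Cauchy--Schwarz it also gives $\sum_kr_k\le2n$. Then \eqref{eq:first} and \eqref{eq:peak} yield $\max F^\star\le1+\ln(1+K)$, which completes part 2.

For part 3, let $S=\{k:s_k=s\}$ and $y=\ln(\kappa K/4)\ge0$. The function $F=(y-\mathrm{dist}(\cdot,s))_+$ belongs to $\mathcal L$ and satisfies $\int_\T(e^F-1)\le2e^y$. By \eqref{eq:core},
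\[
|S|\,F^\star(s)\ge\sum_{k\in S}U_k\ge V(S)\ge|S|\,y-\frac{\kappa n}2\ge|S|\,(y-1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $\be$ be a unit eigenvector of $\calI$ with eigenvalue $J$. Recall from Lemma~\ref{lm:info} that $J>0$.

\begin{lemma}\label{lm:renyi}
There is $w_0=w_0(P,\kappa)>0$ such that, for all $|w|\le w_0$,
\[
\E\Big(\frac{p(\bz)}{p(\bz+w\be)}\Big)^{\kappa}\le\exp\big(\kappa(1+\kappa)^2Jw^2/2\big).
\]
\end{lemma}

\begin{proof}
Let $Y=\ln p(\bz)-\ln p(\bz+w\be)$ and $\chi(y)=e^{\kappa y}-1+\kappa(e^{-y}-1)$. Since $\E e^{-Y}=1$, the left-hand side equals $1+\E\chi(Y)$. We have $0\le\chi(y)\le y^2e^{|y|}$, and $\chi(y)/y^2\to\kappa(1+\kappa)/2$ as $y\to0$. Moreover $|Y|\le|w|G(\bz)$ for $|w|<1$, and $Y/w\to\langle\be,\bsig(\bz)\rangle$ almost surely as $w\to0$. For small $w$, the ratio $\chi(Y)/w^2$ is dominated by the integrable function $G^2e^{c_0G/2}$. Hence $\E\chi(Y)/w^2\to\kappa(1+\kappa)J/2$, and the claim follows.
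\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\theta_1=w_0^2/4$ and $\gamma=(1+\kappa)\sqrt\theta/\ln K$. Choose $K_1\ge4/\kappa$ so large that, for $K\ge K_1$,
\begin{equation}\label{eq:K1}
\gamma^2\le\theta,\qquad \gamma\big(\ln(\kappa K/4)-2\big)>\sqrt\theta,\qquad \gamma\big(3+\ln(1+K)\big)\le2\sqrt\theta .
\end{equation}
These conditions involve only $K$ and $\kappa$.

\medskip\noindent\emph{Step 1: the family of costs.} Let $\T=\R/\ell\mathbb Z$ with $\ell=K/\kappa$. Let $\mathcal L_0$ be the set of non-negative $1$-Lipschitz functions $F$ on $\T$ with $\int_\T F\le K/2$ and $\max F\le1+\ln(1+K)$. The mean $\overline F$ of such a function lies in $[0,\kappa/2]$.

Take $m=\lceil4\ell/\kappa\rceil$ equally spaced points on $\T$, and encode $F\in\mathcal L_0$ by the integers $\lfloor4F/\kappa\rfloor$ at these points. The integers lie in $\{0,\dots,m\}$, and consecutive ones differ by at most one. So there are at most $(m+1)3^m\le e^{2m}\le e^{10K/\kappa^2}$ codes. Two functions with the same code differ by at most $\kappa/2$ everywhere. Let $\mathcal L_1\subset\mathcal L_0$ contain one function for each code that occurs.

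For $\bx\in\R^d$ and $F\in\mathcal L_1$, define
\[
s(\bx)=\frac L\gamma\langle\be,\bx\rangle \bmod \ell,\qquad f_F(\bx)=\frac{\gamma^2}{L}\int_0^{s(\bx)}\big(F(u)-\overline F\big)\,du .
\]
The integrand has mean zero, so $f_F$ is well defined and continuously differentiable, with
\[
\nabla f_F(\bx)=g_F(s(\bx))\,\be,\qquad g_F\coloneqq\gamma(F-\overline F).
\]
This gradient is $L$-Lipschitz. The oscillation of $f_F$ is at most $\frac{\gamma^2}L\int_\T F\le\theta K/(2L)\le\Delta$. Thus $\mathcal H=\{f_F:F\in\mathcal L_1\}$ is contained in $\calF(L,\Delta)$.

\medskip\noindent\emph{Step 2: a reference experiment.} Fix $t$ and a method. Put $n=t+\lceil\kappa t\rceil$ and take the maps $U_k$ from Lemma~\ref{lm:online}. Let $s_k=s(\bx^{(k)})$ for $k\le t$, and $s_k=s(\hx^{(t)})$ for $t<k\le n$. Let $\Q$ be the joint law of the internal randomness and the answers when the $k$-th answer is
\[
\by^{(k)}=u_k\be+\bz^{(k)},\qquad u_k\coloneqq\gamma\big(U_k(s_1,\dots,s_k)+1\big),\qquad k\le t.
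\]
Note that $u_k$ is determined before the $k$-th answer is drawn. For $F\in\mathcal L_1$, consider the event
\[
E_F=\Big\{\sum_{k=1}^t\big(u_k-g_F(s_k)\big)^2\le(1+\kappa)^2\gamma^2n\quad\text{and}\quad g_F\big(s(\hx^{(t)})\big)>\sqrt\theta\Big\}.
\]

These events cover the sample space. To see this, fix an outcome, let $F^\star\in\mathcal L_0$ be given by Lemma~\ref{lm:online}, and let $F\in\mathcal L_1$ have the same code. Then $|g_F-\gamma F^\star|\le\kappa\gamma$ everywhere. The first condition in $E_F$ follows from part 1 of the lemma and the triangle inequality in $\R^t$. The point $s(\hx^{(t)})$ occurs at least $n-t\ge\kappa n/2$ times, so the second condition follows from part 3 and \eqref{eq:K1}. Hence there is a deterministic $F\in\mathcal L_1$ with
\begin{equation}\label{eq:pigeon}
\Q(E_F)\ge e^{-10K/\kappa^2}.
\end{equation}

\medskip\noindent\emph{Step 3: change of measure.} Fix this $F$, and write $f=f_F$ and $w_k=u_k-g_F(s_k)$. By part 2 of Lemma~\ref{lm:online} and \eqref{eq:K1}, we always have $|w_k|\le\gamma(3+\ln(1+K))\le w_0$. Under $\Q$, the log-likelihood ratio is
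\[
\Lambda\coloneqq\ln\frac{d\Q}{d\Prob_f}=\sum_{k=1}^t\ln\frac{p(\bz^{(k)})}{p(\bz^{(k)}+w_k\be)} .
\]
Each $w_k$ is determined by the past. Lemma~\ref{lm:renyi} and successive conditioning give
\[
\E_\Q\exp\Big(\kappa\Lambda-\frac{\kappa(1+\kappa)^2J}{2}\sum_{k=1}^tw_k^2\Big)\le1 .
\]
Therefore $\E_\Q[e^{\kappa\Lambda}\mathbf 1_{E_F}]\le e^{\kappa\Xi}$, where
\[
\Xi\coloneqq\frac{(1+\kappa)^4J\gamma^2n}{2}\le(1+\kappa)^7\frac{J\theta(t+1)}{2\ln^2K}.
\]
By H\"older's inequality,
\[
\Q(E_F)\le\big(\E_\Q[e^{\kappa\Lambda}\mathbf 1_{E_F}]\big)^{\frac1{1+\kappa}}\big(\E_\Q[e^{-\Lambda}\mathbf 1_{E_F}]\big)^{\frac\kappa{1+\kappa}}\le\big(e^{\Xi}\,\Prob_f(E_F)\big)^{\frac\kappa{1+\kappa}} .
\]
Together with \eqref{eq:pigeon}, this gives $\Prob_f(E_F)\ge\exp(-\Xi-20K/\kappa^3)$. On $E_F$ we have $\|\nabla f(\hx^{(t)})\|^2>\theta$, which completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:nosym}}\label{app:nosym}

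\begin{proof}
Fix $\theta>0$ and $\lambda_0>0$. For large $r$, let $P_r$ be $P$ conditioned on $\|\bz\|\le r$, and let $\varphi_r(\lambda)=\ln\E_{P_r}e^{\lambda z_1}$. This function is convex with $\varphi_r(0)=0$. Symmetry gives $\varphi_r'(0)=0$, so $\varphi_r\ge0$. By assumption, $\varphi_r'(\lambda_0)\ge\varphi_r(\lambda_0)/\lambda_0\to\infty$ as $r\to\infty$. For large $r$ there is thus $\lambda\in(0,\lambda_0)$ with $\varphi_r'(\lambda)=2\sqrt\theta$.

Define $dQ=e^{\lambda z_1-\varphi_r(\lambda)}dP_r$. This law has bounded support, and its mean $\bmm$ satisfies $\|\bmm\|\ge2\sqrt\theta$. Its relative entropy with respect to $P$ satisfies
\[
\mathrm{KL}(Q\,\|\,P)\le2\sqrt\theta\,\lambda_0-\ln P(\|\bz\|\le r),
\]
which is arbitrarily small if we take $\lambda_0$ small and then $r$ large.

The oracle for $\frac12\|\bx\|^2$ with noise $\bz\sim Q$ coincides with the oracle for $\frac12\|\bx+\bmm\|^2$ with the bounded zero-mean noise $\bz-\bmm$. Under noise law $Q$, the output therefore converges to $-\bmm$ in probability. So the probability $q_t$ of the event $\|\hx^{(t)}\|^2>\theta$ tends to one. Let $p_t$ be the probability of the same event under noise law $P$. The data processing inequality gives $q_t\ln(1/p_t)-\ln2\le t\,\mathrm{KL}(Q\,\|\,P)$. Hence $\limsup_tt^{-1}\ln(1/p_t)\le\mathrm{KL}(Q\,\|\,P)$, and the claim follows.
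\end{proof}

\end{document}
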